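\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CA}{\mathcal A}
\newcommand{\CB}{\mathcal B}
\newcommand{\CM}{\mathcal M}
\newcommand{\CN}{\mathcal N}
\newcommand{\CQ}{\mathcal Q}
\newcommand{\CR}{\mathcal R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\auleq}{\underset{a.u.}{\leq}}

\begin{document}

\title[LIL without a trace]{Non-commutative law of iterated logarithm without a trace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Panja, Ricard and Saha proved two upper laws of iterated logarithm (LIL) for a tracial state: one for martingales, and one for identically distributed variables each of which is independent of the algebra generated by its predecessors. We examine both laws, for bounded operators, when the trace is replaced by a faithful normal state. The second law fails, even for centered variables with values $\pm1$. Given a non-decreasing positive sequence $(a_n)$, the partial sums $x_n$ of every such sequence of signs satisfy $x_n/a_n\to0$ bilaterally almost uniformly if and only if $\sum a_n^{-2}<\infty$, and almost uniformly if and only if $\sum(\ln n)^2a_n^{-2}<\infty$. For independent self-adjoint variables, Kolmogorov's strong law holds in the first sense and fails in the second. In contrast, the martingale law, with state-preserving conditional expectations and Kolmogorov's growth condition, remains true with the constant $\sqrt2$.
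\end{abstract}

\maketitle

\section{Introduction}

The law of iterated logarithm (LIL) gives the exact almost sure size of a sum of independent random variables. Khintchine found that the sum of $n$ fair signs has the envelope $\sqrt{2n\ln\ln n}$. Hartman and Wintner \cite{HW} obtained the same envelope for every centered i.i.d. sequence of variance one, and Stout \cite{Sto} proved a version for martingales. For variables that are only orthonormal the answer is quite different. By the work of Rademacher, Menshov \cite{Men} and Tandori \cite{Tan}, the critical size is then $\sqrt n(\ln n)^{3/2}$, up to factors of lower order.

In non-commutative probability, the random variables belong to a von Neumann algebra $\CM$ with a faithful normal (f.n.) state $\varphi$. Almost sure statements are replaced by almost uniform (a.u.) ones, or by the weaker bilaterally almost uniform (b.a.u.) ones. When $\varphi$ is a trace, upper bounds in the LIL were found by Konwerska \cite{Kon} and Zeng \cite{Zen}. Panja, Ricard and Saha \cite{PRS} obtained a.u. bounds with the optimal constant, and weighted versions have since been given in \cite{PS}. Put $L(x)=\ln\ln\max\{x,e^e\}$. The result for independent variables is the following; the definitions are recalled in Section \ref{sec:prelim}.

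\begin{thm}[{\cite[Theorem 4.4]{PRS}}]\label{thm:PRS}
Suppose that $\varphi$ is a trace. Let $(y_k)$ be independent, identically distributed and of mean zero, with $\|y_k\|_2\le1$, and let $x_n=y_1+\dots+y_n$. Then
\[
\limsup_{n\to\infty}\frac{x_n}{\sqrt{nL(n)}}\auleq\sqrt2 .
\]
\end{thm}

Here, and throughout this paper, independence is \emph{successive} independence: each $y_k$ is independent of the algebra generated by $y_1,\dots,y_{k-1}$. Neither this notion nor a.u. boundedness involves a trace. Indeed, Batty \cite{Bat} studied strong laws for independent sequences with respect to states as well as traces. For a general f.n. state, Jajte \cite{Jaj} proved that $x_n/n\to0$ a.u. for every orthogonal sequence with $\sum\varphi(|y_k|^2)(\ln k/k)^2<\infty$. To our knowledge the LIL has been considered only for traces, and it is natural to ask whether the theorems of \cite{PRS} extend to states.

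Our main result shows that Theorem \ref{thm:PRS} does not, even in Khintchine's case. By a \emph{sign} we mean a self-adjoint $y\in\CM$ with $y^2=1$ and $\varphi(y)=0$. Thus a sign takes each of the values $\pm1$ with probability $1/2$.

\begin{thm}\label{thm:main}
Let $(a_n)$ be a non-decreasing sequence of positive numbers.
\begin{enumerate}
\item If $\sum_n a_n^{-2}=\infty$, there are a von Neumann algebra $\CM$ with a f.n. state and a sequence of independent signs in $\CM$ whose partial sums satisfy
\[
\limsup_{n\to\infty}\frac{\|px_np\|}{a_n}=\infty\quad\text{for every non-zero projection }p\in\CM .
\]
\item If $\sum_n(\ln n)^2a_n^{-2}=\infty$, there are such an algebra and such a sequence with
\[
\limsup_{n\to\infty}\frac{\|x_np\|}{a_n}=\infty\quad\text{for every non-zero projection }p\in\CM .
\]
\end{enumerate}
In both cases $\CM$ is an infinite tensor product of finite-dimensional algebras.
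\end{thm}

Both lower bounds are exact.

\begin{thm}\label{thm:upper}
Let $\varphi$ be a f.n. state on $\CM$, and let $(y_k)$ be independent self-adjoint elements of $\CM$ of mean zero, with partial sums $x_n$. Let $0<a_n\uparrow\infty$.
\begin{enumerate}
\item If $\sum_n\varphi(y_n^2)a_n^{-2}<\infty$, then $x_n/a_n\to0$ b.a.u.
\item If $\sup_n\varphi(y_n^2)<\infty$ and $\sum_n(\ln n)^2a_n^{-2}<\infty$, then $x_n/a_n\to0$ a.u.
\end{enumerate}
\end{thm}

Part (1) is Kolmogorov's strong law for states. Part (2) uses only orthogonality; it is the Rademacher--Menshov argument, as in \cite{Jaj}, and is included for completeness. It follows that $x_n/(\sqrt n(\ln n)^\gamma)$ tends to $0$ for all independent signs exactly when $\gamma>1/2$ in the b.a.u. sense, and exactly when $\gamma>3/2$ in the a.u. sense. So in the a.u. sense, independent signs can be as large as general orthonormal sequences. We also deduce that Kolmogorov's strong law fails a.u. (Corollary \ref{cor:slln}). For traces, Hong and Ricard \cite{HR} separated the two modes of convergence by martingales in $L_p$ with $1\le p<2$. Here they are separated by sums of i.i.d. signs.

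We then turn to martingales. Let $(\CM_k)_{k\ge0}$ be increasing von Neumann subalgebras of $\CM$ with $\varphi$-preserving conditional expectations $E_k$. For a martingale $(x_n)$ in $\CM$ with $x_0=0$ and differences $d_k$, set
\begin{equation}\label{eq:sn}
s_n^2=\max\Big\{\Big\|\sum_{k=1}^nE_{k-1}(d_k^*d_k)\Big\|,\ \Big\|\sum_{k=1}^nE_{k-1}(d_kd_k^*)\Big\|\Big\},\qquad u_n=L(s_n^2)^{1/2}.
\end{equation}
In this setting \cite[Theorem 1.2]{PRS} extends with no loss.

\begin{thm}\label{thm:mart}
Let $\varphi$ be any f.n. state and let $(x_n)$ be as above. If $s_n\to\infty$ and $\|d_n\|\le\alpha_ns_n/u_n$ with $\alpha_n\to0$, then
\[
\limsup_{n\to\infty}\frac{x_n}{s_nu_n}\auleq\sqrt2 .
\]
\end{thm}

In particular, independent signs obey the upper LIL whenever the algebras generated by $y_1,\dots,y_k$ admit $\varphi$-preserving conditional expectations. Theorem \ref{thm:main} is therefore caused by the absence of these expectations. The proof in \cite{PRS} does not give Theorem \ref{thm:mart}, because the exponential inequality on which it rests is false for states (Remark \ref{rem:exp}). We apply the tracial inequality in the crossed product and return to $\CM$ by duality.

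Section \ref{sec:prelim} contains the definitions and two known tools. The examples are constructed in Section \ref{sec:ex}. Theorem \ref{thm:upper} is proved in Section \ref{sec:upper}, and Theorem \ref{thm:mart} in Section \ref{sec:mart}.

\section{Preliminaries}\label{sec:prelim}

From now on $\varphi$ is a f.n. state on $\CM$, and all random variables belong to $\CM$. Generated algebras are unital. Inner products are linear in the first variable, and $\xi\eta^*$ is the operator $\zeta\mapsto\langle\zeta,\eta\rangle\xi$. A \emph{symmetry} is a self-adjoint unitary.

\begin{defn}
A sequence $(x_n)$ tends to $0$ a.u. (resp. b.a.u.) if for each $\epsilon>0$ there is a projection $p\in\CM$ with $\varphi(1-p)<\epsilon$ and $\|x_np\|\to0$ (resp. $\|px_np\|\to0$). We write $\limsup_nx_n\auleq K$ if for all $\epsilon,\delta>0$ there is a projection $p\in\CM$ with $\varphi(1-p)<\epsilon$ and $\limsup_n\|x_np\|\le K+\delta$.
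\end{defn}

\begin{defn}
Self-adjoint elements $y_1,y_2,\dots$ are \emph{independent} if $\varphi(ab)=\varphi(a)\varphi(b)$ for all $k$, all $a\in\{y_1,\dots,y_{k-1}\}''$ and all $b\in\{y_k\}''$.
\end{defn}

By normality, symmetries $y_1,y_2,\dots$ are independent signs if and only if
\begin{equation}\label{eq:fair}
\varphi(ay_k)=0\quad\text{for all $k\ge1$ and all $a$ in the algebra generated by }y_1,\dots,y_{k-1}.
\end{equation}
Note that this condition is linear in $\varphi$.

For a state, $\varphi(p\vee q)$ is not controlled by $\varphi(p)+\varphi(q)$, so the usual Borel--Cantelli argument is unavailable. Its role is played by a martingale form of Goldstein's maximal theorem \cite{Gol}. We include a proof, based on Cuculescu's construction \cite{Cuc}.

\begin{lem}\label{lem:BC}
Let $(\CM_k)_{k\ge1}$ be increasing von Neumann subalgebras with $\varphi$-preserving conditional expectations $E_k$; the case $E_k=\mathrm{id}$ is allowed. Let $b_j\in\CM_+$ satisfy $\sum_j\varphi(b_j)<\infty$. For each $\epsilon>0$ there is a projection $p\in\CM$ with $\varphi(1-p)<\epsilon$ and
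\[
\lim_{j\to\infty}\sup_k\|pE_k(b_j)p\|=0 .
\]
\end{lem}

\begin{proof}
We work in the GNS space of $\varphi$, with cyclic vector $\Omega$, modular conjugation $J$ and right action $\zeta a=Ja^*J\zeta$. Then $\|\Omega a\|^2=\varphi(aa^*)$. For $b\ge0$ put $\omega_b(a)=\langle\Omega a,b\Omega\rangle$. Since $\omega_b(aa^*)=\langle b\Omega a,\Omega a\rangle$, this is a positive normal functional of norm $\varphi(b)$. The orthogonal projection $a\Omega\mapsto E_k(a)\Omega$ commutes with $J$ \cite{Tak}, so $\omega_b\circ E_k=\omega_{E_k(b)}$.

Choose $0<\kappa_j\to\infty$ with $\sum\kappa_j\varphi(b_j)<\infty$. Let $\omega=\sum\kappa_j\omega_{b_j}$, take $\lambda>\omega(1)/\epsilon$, and set $f=\omega-\lambda\varphi$. Starting from $q_0=1$, let $q_{k-1}-q_k$ be the support of the positive part of the restriction of $f$ to $q_{k-1}\CM_kq_{k-1}$. Then $f(q_{k-1}-q_k)\ge0$, and $f\le0$ on the positive elements of $q_k\CM_kq_k$. For $q=\bigwedge q_k$ we get $f(1-q)\ge0$, hence $\varphi(1-q)<\epsilon$. If $a\in q\CM$, then $E_k(aa^*)\in q_k\CM_kq_k$, and so
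\[
\kappa_j\langle E_k(b_j)\Omega a,\Omega a\rangle\le\omega(E_k(aa^*))\le\lambda\varphi(aa^*)=\lambda\|\Omega a\|^2 .
\]
Let $p$ be the projection onto the closure of $\Omega q\CM$. It commutes with the right action, so $p\in\CM$, and we have shown that $\|pE_k(b_j)p\|\le\lambda/\kappa_j$. Finally, $\varphi(1-p)\le\|\Omega-\Omega q\|^2=\varphi(1-q)$.
\end{proof}

The next inequality is the main step in the proof of \cite[Theorem 2.10]{PRS}, which follows Randrianantoanina \cite{Ran}. Let $F(s)=e^s-s-1$.

\begin{lem}\label{lem:exp}
Let $\tau$ be a f.n. finite trace, and let $(X_k)_{k=0}^n$ be a self-adjoint martingale for $\tau$-preserving conditional expectations $E_k$. Assume that $X_0=0$ and that the differences satisfy $\|D_k\|\le M$. With $V=\sum_{k=1}^nE_{k-1}(D_k^2)$, one has for all $\lambda>0$
\[
\tau\Big(\exp\Big(\lambda X_n-\frac{F(\lambda M)}{M^2}V\Big)\Big)\le\tau(1).
\]
\end{lem}

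\section{Failure of the LIL for independent r.v.}\label{sec:ex}

This section proves Theorem \ref{thm:main}. We start from symmetries that have a small bias, and we cancel this bias on a new direct summand of the algebra. For a non-tracial state, a bias of size $\theta$ can be cancelled by giving up a mass of order only $\theta^2$.

Let $\CA_k$ be the universal unital $*$-algebra generated by $k$ symmetries $g_1,\dots,g_k$, so that $\C=\CA_0\subset\CA_1\subset\cdots$. A functional on $\CA_k$ is called \emph{finite} if it has the form $\langle\pi(\cdot)\Omega,\Omega\rangle$ for a unital $*$-representation $\pi$ on a finite-dimensional Hilbert space. A sum of finite functionals is finite.

\begin{lem}\label{lem:step}
Let $f\neq0$ be a finite functional on $\CA_{k-1}$. Let $\delta$ be a linear functional on $\CA_{k-1}$ such that $\delta(1)\in\R$ and $|\delta(a)|^2\le f(1)f(aa^*)$ for all $a$. Then $f$ has a finite extension $\tilde f$ to $\CA_k$ with $\tilde f(ag_k)=\delta(a)$ for all $a\in\CA_{k-1}$.
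\end{lem}

\begin{proof}
Write $f=\langle\pi(\cdot)\Omega,\Omega\rangle$ on $H$. The linear form $\pi(a^*)\Omega\mapsto\overline{\delta(a)}$ is well defined and has norm at most $\|\Omega\|$. Hence $\delta(a)=\langle\pi(a)\xi,\Omega\rangle$ for some $\xi$ with $\|\xi\|\le\|\Omega\|$. In $H\oplus H$ put $\Omega'=\Omega\oplus0$ and $\xi'=\xi\oplus c\,\Omega$, where $c\ge0$ is such that $\|\xi'\|=\|\Omega'\|$. As $\langle\xi',\Omega'\rangle=\delta(1)$ is real, the reflection $U$ with fixed space $(\Omega'-\xi')^\perp$ maps $\Omega'$ to $\xi'$. Extend $\pi\oplus\pi$ to $\CA_k$ by $g_k\mapsto U$, and let $\tilde f$ be the functional given by $\Omega'$.
\end{proof}

\begin{prop}\label{prop:complete}
Let $w_1,\dots,w_n$ be symmetries in a finite-dimensional von Neumann algebra $\CB$. Let $\psi_0\ge\psi_1\ge\dots\ge\psi_n$ be positive functionals on $\CB$ with $\psi_0(1)\le1/2$. Assume that
\begin{equation}\label{eq:budget}
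|\psi_k(aw_k)|^2\le\tfrac12(\psi_{k-1}-\psi_k)(aa^*)
\end{equation}
for $1\le k\le n$ and all $a$ in the algebra generated by $w_1,\dots,w_{k-1}$. Then there are a finite-dimensional von Neumann algebra $\CN=\CB\oplus\widetilde\CB$, a faithful state $\varphi$ on $\CN$, and independent signs $y_k=w_k\oplus\tilde w_k$, $1\le k\le n$, such that
\[
\varphi(b\oplus0)\ge\tfrac12\psi_n(b)\qquad(b\in\CB_+).
\]
\end{prop}

\begin{proof}
Through the map $g_k\mapsto w_k$, we view positive functionals on $\CB$ as finite functionals on each $\CA_k$. We construct finite functionals $\chi_k$ on $\CA_k$ such that $\chi_k+\psi_k$ takes the value $1$ at $1$ and vanishes on $\CA_{j-1}g_j$ for $1\le j\le k$.

Let $\chi_0(1)=1-\psi_0(1)$. Given $\chi_{k-1}$, consider on $\CA_{k-1}$ the functionals
\[
f=\chi_{k-1}+(\psi_{k-1}-\psi_k),\qquad \delta(a)=-\psi_k(ag_k).
\]
We have $f(1)=1-\psi_k(1)\ge1/2$. By \eqref{eq:budget}, Lemma \ref{lem:step} applies, and we put $\chi_k=\tilde f$. Then $\chi_k+\psi_k$ vanishes on $\CA_{k-1}g_k$ and agrees with $\chi_{k-1}+\psi_{k-1}$ on $\CA_{k-1}$. This completes the induction.

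Write $\chi_n=\langle\pi(\cdot)\Omega,\Omega\rangle$ on $H$. On $\CN_0=\CB\oplus B(H)$, the state $\phi=\psi_n\oplus\langle\,\cdot\,\Omega,\Omega\rangle$ and the symmetries $y_k^0=w_k\oplus\pi(g_k)$ satisfy \eqref{eq:fair}. It remains to make the state faithful. Fix a faithful state $\phi'$ on $\CN_0$, let $\CN$ be the algebra of functions from $\{-1,1\}^n$ to $\CN_0$, and set
\[
y_k(\varepsilon)=\varepsilon_ky_k^0,\qquad
\varphi(a)=\tfrac12\phi\big(a(1,\dots,1)\big)+2^{-n-1}\sum_\varepsilon\phi'(a(\varepsilon)).
\]
The second term is faithful. It also satisfies \eqref{eq:fair}, since a polynomial in $y_1,\dots,y_{k-1}$ does not depend on $\varepsilon_k$. So $\varphi$ is a faithful state satisfying \eqref{eq:fair}. The required copy of $\CB$ is the one at the point $(1,\dots,1)$.
\end{proof}

We apply this proposition twice. In the next two lemmas,
\[
N\ge2^{28}\text{ is an integer},\qquad n=N^4,\qquad 2\le t\le N .
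\]

\begin{lem}\label{lem:block1}
There are a finite-dimensional algebra $\CN$ with a faithful state $\varphi$, independent signs $y_1,\dots,y_{2n}$ in $\CN$ with partial sums $x_k$, and a central projection $z\in\CN$ such that
\[
\varphi(z)\ge\frac1{64t^2}\qquad\text{and}\qquad x_{2n}z\ge t\sqrt n\,z .
\]
\end{lem}

\begin{proof}
Let $\CB$ be the algebra of functions on $\{-1,1\}^{2n}$ and let $w_k$ be the coordinates. Let $\E$ be the expectation for which they are independent with mean $\theta=t/\sqrt n$. Put $\beta=1/(16t^2)$ and $\psi_k=\beta(2-\frac k{2n})\E$. If $a$ depends only on $w_1,\dots,w_{k-1}$, then
\[
|\psi_k(aw_k)|^2\le4\beta^2\theta^2\,\E|a|^2=\frac\beta{4n}\E|a|^2=\tfrac12(\psi_{k-1}-\psi_k)(aa^*).
\]
So Proposition \ref{prop:complete} applies. The sum $\sum w_k$ has mean $2t\sqrt n$ and variance at most $2n$. By Chebyshev's inequality, the event $A=\{\sum w_k\ge t\sqrt n\}$ has probability at least $1/2$. Take $z=1_A\oplus0$; then $\varphi(z)\ge\beta/4$.
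\end{proof}

The second example gains a factor $\ln N$. It uses a discrete Hilbert transform, as do the classical examples of divergent orthogonal series that go back to Menshov \cite{Men}. The first $n$ variables have a large partial sum on each vector of a certain orthonormal basis. The last $n$ variables single out one basis vector, and their sum is very large on its orthogonal complement. No vector can then make all the partial sums small.

\begin{lem}\label{lem:block2}
There are a finite-dimensional algebra $\CN$ with a faithful state $\varphi$, independent signs $y_1,\dots,y_{2n}$ in $\CN$ with partial sums $x_k$, and a central projection $z\in\CN$ with $\varphi(z)\ge1/(64t^2)$, such that
\[
\max_{k\le2n}\|(x_k\otimes1)q\|\ge\frac{t\sqrt n\ln N}{40}
\]
for every von Neumann algebra $\CQ$ and every non-zero projection $q\le z\otimes1$ in $\CN\otimes\CQ$.
\end{lem}

\begin{proof}
\emph{Step 1: the basis.} Let $e_0,\dots,e_N$ be the canonical basis of $\C^{N+1}$, and put
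\[
f_i=\sum_{j=1}^N\frac{e_j}{N\sin\big(\pi(i-j+\frac12)/N\big)},\qquad1\le i\le N .
\]
These vectors form an orthonormal basis of $e_0^\perp$. Indeed,
\[
(-1)^{i-j}\langle f_i,e_j\rangle=\frac1N\sum_{l=0}^{N-1}\exp\Big(\frac{2\pi\sqrt{-1}}N\Big(l-\frac{N-1}2\Big)\Big(i-j+\frac12\Big)\Big),
\]
and the matrix on the right is a product of a Fourier matrix, its adjoint and diagonal unitaries. Let $J_i=\{1,\dots,i\}$ if $i\ge N/2$, and $J_i=\{i+1,\dots,N\}$ otherwise. Then $|J_i|\ge N/2$, and the coordinates of $f_i$ have constant sign on $J_i$. Therefore
\begin{equation}\label{eq:hilbert}
\Big|\sum_{j\in J_i}\langle f_i,e_j\rangle\Big|\ge\frac1\pi\sum_{l=0}^{|J_i|-1}\frac1{l+\frac12}\ge\frac{\ln N}\pi .
\end{equation}

\emph{Step 2: the symmetries.} Put $m=N^3$, $\theta=t/N$ and $\beta=1/(8t^2)$. Split $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_N$ of length $m$. On a finite classical probability space, take the following mutually independent variables: $\iota$, uniform on $\{1,\dots,N\}$; $\varepsilon_1,\dots,\varepsilon_n$, with values $\pm1$ and mean $\theta$; and $\varepsilon'_1,\dots,\varepsilon'_{2n}$, with values $\pm1$ and mean $0$. Let $\CB$ be the algebra of $M_{N+1}(\C)$-valued functions on this space. With $\sigma_j=e_0e_j^*+e_je_0^*$, define the symmetries
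\[
w_k=\begin{cases}\varepsilon_k\sigma_j+\varepsilon_k'(1-\sigma_j^2),&k\in I_j,\\
(1-f_\iota f_\iota^*)+\varepsilon_k'f_\iota f_\iota^*,&n<k\le2n.\end{cases}
\]
For $0\le k\le2n$ let $\psi_k(a)=\E\Tr(a\rho_k)$, where
\[
\rho_k=\beta f_\iota f_\iota^*+\frac\beta n\sum_{j=1}^N\big|\{l\in I_j:l>k\}\big|\,e_je_j^* .
\]
These functionals decrease with $k$, and $\psi_0(1)=2\beta\le1/2$.

We check \eqref{eq:budget}. Let $a$ be a polynomial in $w_1,\dots,w_{k-1}$. If $k\in I_j$, the random matrices $a$, $w_k$ and $\rho_k$ are mutually independent, and $\E w_k=\theta\sigma_j$. By Step 1, $\E\rho_k$ is diagonal, with entry $0$ at $e_0$ and an entry $\gamma\le2\beta/N$ at $e_j$. Hence $\sigma_j\E\rho_k=\gamma e_0e_j^*$, and
\[
|\psi_k(aw_k)|^2=\theta^2\gamma^2|\E\langle ae_0,e_j\rangle|^2\le\frac\beta{2n}\E\|a^*e_j\|^2=\tfrac12(\psi_{k-1}-\psi_k)(aa^*).
\]
If $k>n$, then $\psi_k(aw_k)=\beta\,\E\big(\varepsilon_k'\langle af_\iota,f_\iota\rangle\big)=0$. So Proposition \ref{prop:complete} provides $\CN$, $\varphi$ and $(y_k)$.

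\emph{Step 3: the central projection.} Consider the random matrices
\[
S=\sum_{j\in J_\iota}\sum_{k\in I_j}w_k,\qquad S_0=\theta m\sum_{j\in J_\iota}\sigma_j,\qquad T=\sum_{k=n+1}^{2n}w_k .
\]
Put $\eta_j=\sum_{k\in I_j}(\varepsilon_k-\theta)$ and $\eta_j'=\sum_{k\in I_j}\varepsilon_k'$. Then
\[
S-S_0=\sum_{j\in J_\iota}\eta_j\sigma_j+\Big(\sum_{j\in J_\iota}\eta_j'\Big)(1-e_0e_0^*)-\sum_{j\in J_\iota}\eta_j'e_je_j^* .
\]
The three terms have norms $(\sum\eta_j^2)^{1/2}$, $|\sum\eta_j'|$ and $\max|\eta_j'|$, with $j$ running over $J_\iota$. Each of these has second moment at most $n$. Thus $\E\|S-S_0\|\le3\sqrt n$, and the event $A=\{\|S-S_0\|\le6\sqrt n\}$ has probability at least $1/2$. The projection $z=1_A\oplus0$ is central, and $\varphi(z)\ge\beta/4\ge1/(64t^2)$.

\emph{Step 4: the lower bound.} Let $D=t\sqrt n\ln N/\pi$. Our assumptions on $t$ and $N$ give $D\ge12\sqrt n$. Since $\theta m=t\sqrt n$, \eqref{eq:hilbert} shows that
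\[
D\le\|S_0f_\iota\|\le\|S_0\|\le n .
\]
Let $q$ be as in the statement. Fix a point of $A$ at which the component of $q$ in $M_{N+1}(\C)\otimes\CQ$ is non-zero, and a unit vector $\zeta$ in the range of this component. We evaluate all matrices at this point and let them act on the first tensor factor. Write $\zeta=\zeta_0+\zeta_1$, with $\zeta_0=f_\iota f_\iota^*\zeta$. Then
\[
\|S\zeta\|\ge D\|\zeta_0\|-n\|\zeta_1\|-6\sqrt n,\qquad\|T\zeta\|\ge n\|\zeta_1\|,
\]
the latter because $T$ is the sum of $n(1-f_\iota f_\iota^*)$ and a multiple of $f_\iota f_\iota^*$. It follows that
\[
\|S\zeta\|+2\|T\zeta\|\ge D(\|\zeta_0\|+\|\zeta_1\|)-6\sqrt n\ge D/2 .
\]
Each of $S$ and $T$ is a difference of two partial sums of $(w_k)$. So $\max_k\|(x_k\otimes1)q\|\ge D/12$, and $12\pi<40$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $l_j=1$ in case (1) and $l_j=j$ in case (2), and put $r_j=a_{16^{j+1}}/(4^jl_j)$. In the divergent series of the hypothesis, the terms with $16^{j+1}\le n<16^{j+2}$ have a sum bounded by an absolute constant times $r_j^{-2}$. Hence $\sum_j\max\{r_j,2\}^{-2}=\infty$. We can therefore choose $t_j\ge2$ with
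\[
t_j/r_j\to\infty\qquad\text{and}\qquad\sum_jt_j^{-2}=\infty .
\]
Let $G=\{j\ge28:t_j\le2^j\}$. The last series still diverges when it is restricted to $G$.

For $j\in G$, apply Lemma \ref{lem:block1} in case (1), or Lemma \ref{lem:block2} in case (2), with $N=2^j$ and $t=t_j$. This gives $(\CN_j,\varphi_j)$, a block of $2\cdot16^j$ independent signs, and a central projection $z_j$. For the other $j\ge1$, take a block of $2\cdot16^j$ classical fair signs. Let $(\CM,\varphi)=\bigotimes_{j\ge1}(\CN_j,\varphi_j)$; the product state is faithful and normal. List the blocks one after the other as $y_1,y_2,\dots$. Block $j$ ends at an index $k_j\le16^{j+1}$. Condition \eqref{eq:fair} holds, because it holds within each block and $\varphi$ is a product state.

The projections $z_j$ are central in $\CM$, and for every $j_0$
\[
\varphi\Big(\prod_{j\in G,\,j\ge j_0}(1-z_j)\Big)\le\prod_{j\in G,\,j\ge j_0}\Big(1-\frac1{64t_j^2}\Big)=0 .
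\]
So if $p\neq0$ is a projection, then $q=pz_j$ is a non-zero projection for infinitely many $j\in G$. Fix such a $j$. In case (1) we have $q(x_{k_j}-x_{k_{j-1}})q\ge t_j4^jq$, and hence
\[
\max_{k_{j-1}\le k\le k_j}\|px_kp\|\ge t_j4^j/2 .
\]
In case (2), Lemma \ref{lem:block2} applies to the differences $x_k-x_{k_{j-1}}$ and yields
\begin{equation}\label{eq:blocklower}
\max_{k_{j-1}\le k\le k_j}\|x_kp\|\ge\frac12\max_{k_{j-1}<k\le k_j}\|(x_k-x_{k_{j-1}})q\|\ge\frac{t_j4^jj}{120}.
\end{equation}
Since $a_k\le r_j4^jl_j$ for $k\le k_j$, and $t_j/r_j\to\infty$, both assertions follow.
\end{proof}

For a trace, Kolmogorov's condition $\sum\varphi(y_k^2)/k^2<\infty$ gives $x_n/n\to0$ a.u., by the martingale convergence theorem \cite{Cuc} and Kronecker's lemma \cite[Lemma 2.5]{PRS}. For states, the logarithm in Jajte's condition cannot be dropped, even for independent sequences.

\begin{cor}\label{cor:slln}
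There are an algebra $\CM$ with a f.n. state $\varphi$ and independent self-adjoint $y_k\in\CM$ of mean zero such that $\sum_k\varphi(y_k^2)/k^2<\infty$, while $\limsup_n\|x_np\|/n=\infty$ for every non-zero projection $p\in\CM$.
\end{cor}

\begin{proof}
Use the construction of case (2) with $t_j=\max\{2,\sqrt j\}$, and multiply the signs of block $j$ by $4^j/j$. This block contributes $O(j^{-2})$ to the series. The lower bound in \eqref{eq:blocklower} becomes $16^j\sqrt j/120$, whereas $k_j\le16^{j+1}$.
\end{proof}

\begin{rem}
The examples are independent in the sense used in \cite{PRS}, which depends on the order of the variables. We do not claim that any two disjoint subfamilies generate independent algebras.
\end{rem}

\section{Strong laws for independent r.v.}\label{sec:upper}

We now show that Theorem \ref{thm:main} cannot be improved. The point is a Kolmogorov inequality that needs neither a trace nor conditional expectations. Its proof applies Lindley's recursion from queueing theory \cite{Lin} to operators.

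\begin{prop}\label{prop:kolm}
Let $y_1,\dots,y_n\in\CM$ be independent, self-adjoint and of mean zero, with partial sums $x_k$. There is $h\in\CM_+$ such that $-h\le x_k\le h$ for $1\le k\le n$, and $\varphi(h^2)\le16\sum_{k=1}^n\varphi(y_k^2)$.
\end{prop}

\begin{proof}
Let $v=\sum_k\varphi(y_k^2)=\varphi(x_n^2)$. Define $r_0=0$ and $r_k=(r_{k-1}-y_k)_+$, so that $r_k\in\{y_1,\dots,y_k\}''$. By the functional calculus, $r_k^2\le(r_{k-1}-y_k)^2$. By independence, $\varphi(r_{k-1}y_k)=\varphi(y_kr_{k-1})=0$. Therefore $\varphi(r_n^2)\le v$.

Put $m_k=r_k+x_k$, with $m_0=0$. Then $m_k-m_{k-1}=(r_{k-1}-y_k)_-\ge0$. Thus $m_n\ge0$ and $m_n\ge m_k\ge x_k$ for all $k\le n$. Moreover $\varphi(m_n^2)^{1/2}\le2\sqrt v$. Let $m_n'$ be obtained in the same way from $(-y_k)$, and take $h=m_n+m_n'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(1) For $j$ large let $n_j=\max\{n:a_n\le2^j\}$, and let $h_j$ be given by Proposition \ref{prop:kolm} for $y_1,\dots,y_{n_j}$. Then
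\[
\sum_j4^{-j}\varphi(h_j^2)\le16\sum_k\varphi(y_k^2)\sum_{j:\,2^j\ge a_k}4^{-j}<\infty .
\]
Given $\epsilon>0$, Lemma \ref{lem:BC} with $E_k=\mathrm{id}$ provides $p$ with $\varphi(1-p)<\epsilon$ and $2^{-j}\|h_jp\|\to0$. If $n_{j-1}<n\le n_j$, then $\|px_np\|/a_n\le2^{1-j}\|ph_jp\|$, which tends to $0$.

(2) For $n\le2^j$, the set $\{1,\dots,n\}$ is a disjoint union of at most $j+1$ dyadic intervals. Hence
\[
x_n^2\le c_j:=(j+1)\sum_I\Big(\sum_{k\in I}y_k\Big)^2,
\]
where $I$ runs over all dyadic subintervals of $\{1,\dots,2^j\}$. By orthogonality, $\varphi(c_j)=O(j^22^j)$. Since $(a_n)$ is non-decreasing, the hypothesis gives $\sum_j\varphi(c_j)/a_{2^{j-1}}^2<\infty$. We conclude by Lemma \ref{lem:BC}, because $\|x_np\|^2/a_n^2\le\|pc_jp\|/a_{2^{j-1}}^2$ for $2^{j-1}<n\le2^j$.
\end{proof}

\section{LIL for martingales}\label{sec:mart}

In this section $(x_n)$ is a martingale in $\CM$ with $x_0=0$, for $\varphi$-preserving conditional expectations $E_k$, and $s_n$ is given by \eqref{eq:sn}.

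Let $\CR=\CM\rtimes_{\sigma^\varphi}\R$, with its canonical semifinite trace $\tau$, and let $\mu_t$ denote the generalised singular numbers for $\tau$. Each positive normal functional $\psi$ on $\CM$ has a positive $\tau$-measurable density $h_\psi$ in the Haagerup space $L_1(\CM)$. The map $\psi\mapsto h_\psi$ preserves order, and by \cite[Lemma 4.8]{FK}
\begin{equation}\label{eq:FK}
\mu_t(ah_\psi^{1/2})=\big(\psi(a^*a)/t\big)^{1/2}\qquad(a\in\CM,\ t>0).
\end{equation}
The projections $P_R=1_{(1/R,\infty)}(h_\varphi)$ satisfy $\tau(P_R)=R$ and increase to $1$ as $R\to\infty$. Each $E_k$ extends to a $\tau$-preserving conditional expectation of $\CR$ onto $\CM_k\rtimes\R$, and this subalgebra contains all the $P_R$; see \cite{JX,HJX}. We also use the inequalities $\mu_{s+t}(a+b)\le\mu_s(a)+\mu_t(b)$ and $\mu_{s+t}(ab)\le\mu_s(a)\mu_t(b)$ from \cite{FK}.

Since $\tau$ is infinite, we need a tail bound that does not involve $\tau(1)$. We get it by working with $F$ in place of the exponential, a device due to Minsker \cite{Min}.

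\begin{lem}\label{lem:core}
For each $\delta\in(0,1)$ there is $\alpha>0$ with the following property. If $\ell\ge1$, $s_n\le1$ and $\|d_k\|\le\alpha/\sqrt\ell$ for $k\le n$, then
\[
\mu_t(x_nP_R)\le\frac{(1+\delta)\ell+\ln(8\ell R/t)}{\sqrt{2\ell}}\qquad(0<t\le R).
\]
\end{lem}

\begin{proof}
Choose $\alpha$ with $F(\sqrt2\alpha)\le(1+\delta)\alpha^2$. Put $\lambda=\sqrt{2\ell}$, $M=\alpha/\sqrt\ell$ and $c=F(\lambda M)/M^2$, so that $c\le(1+\delta)\ell$. Let $P=P_R$ and $P'=P_{R'}$, where $R'\ge R$. The algebra $M_2(P'\CR P')$ has the finite trace $\tilde\tau=\Tr\otimes\tau$, and contains the self-adjoint martingale
\[
X_k=\begin{pmatrix}0&P'x_kP\\Px_k^*P'&0\end{pmatrix}.
\]
Its conditional variance $V$ is diagonal, with entries $\sum_{k\le n}E_{k-1}(P'd_kPd_k^*P')$ and $\sum_{k\le n}E_{k-1}(Pd_k^*P'd_kP)$. These are bounded by $P'$ and $P$ respectively, and they have the same trace. So $\|V\|\le1$ and $\tilde\tau(V)\le2R$.

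Let $Y=\lambda X_n-cV$. Since $\tilde\tau(X_n)=0$, Lemma \ref{lem:exp} gives
\[
\tilde\tau(F(Y))\le c\,\tilde\tau(V)\le4\ell R .
\]
Put $u=\ln(8\ell R/t)$. Then $u\ge2$, so $F(u)\ge e^u/2=4\ell R/t$. As $F$ is non-negative on $\R$ and increasing on $\R_+$, we obtain $\tilde\tau(1_{(u,\infty)}(Y))\le t$. Now $\lambda X_n\le Y+c$, and therefore
\[
\tau\big(1_{(u+c,\infty)}(\lambda|P'x_nP|)\big)=\tilde\tau\big(1_{(u+c,\infty)}(\lambda X_n)\big)\le t .
\]
This means that $\mu_t(P'x_nP)\le(u+c)/\lambda$. As $R'\to\infty$, $P'x_nP$ tends to $x_nP$ in $L_2(\CR,\tau)$. The bound passes to the limit, since $\mu_t$ is lower semicontinuous for convergence in measure \cite[Lemma 3.4]{FK}.
\end{proof}

The next proposition replaces the exponential inequality in $\CM$.

\begin{prop}\label{prop:majorant}
Let $\delta$ and $\alpha$ be as in Lemma \ref{lem:core}, and let $K=(1+2\delta)^5$. There is $\ell_0=\ell_0(\delta)$ such that, if $\ell\ge\ell_0$, $s_n\le1$ and $\|d_k\|\le\alpha/\sqrt\ell$ for $k\le n$, then
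\[
x_n^*x_n\le2K\ell+b\quad\text{for some $b\in\CM_+$ with }\varphi(b)\le2Ke^{-\ell}.
\]
\end{prop}

\begin{proof}
Let $\psi$ be a non-zero functional on $\CM$ with $0\le\psi\le\varphi$; it is automatically normal. Write $\psi(1)=e^{-r}$ with $r\ge0$. For $i\ge0$ put $Q_i=P_{4^ie^r/\delta^2}$ and $t_i=2^{-i}\delta$. Since $h_\psi\le h_\varphi$,
\[
\|(1-Q_i)h_\psi^{1/2}\|\le2^{-i}\delta e^{-r/2}.
\]
Consequently
\[
x_nh_\psi^{1/2}=x_nQ_0\,h_\psi^{1/2}+\sum_{i\ge1}x_nQ_i\,(1-Q_{i-1})h_\psi^{1/2},
\]
where the series converges in operator norm. By Lemma \ref{lem:core},
\[
\mu_{t_i}(x_nQ_i)\le\frac{A+i\ln8}{\sqrt{2\ell}},\qquad A=(1+\delta)\ell+r+\ln(8\ell/\delta^3).
\]
We also have $\mu_1(h_\psi^{1/2})=e^{-r/2}$ and $\sum_{i\ge0}t_i=2\delta$. It follows that
\[
\mu_{1+2\delta}(x_nh_\psi^{1/2})\le\frac{e^{-r/2}}{\sqrt{2\ell}}\Big(A+\delta\sum_{i\ge1}2^{1-i}(A+i\ln8)\Big)
=\frac{e^{-r/2}}{\sqrt{2\ell}}\big((1+2\delta)A+4\delta\ln8\big).
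\]
Choose $\ell_0\ge1$ so that $\ln(8\ell/\delta^3)+4\ln8\le\delta\ell$ for $\ell\ge\ell_0$. The last bracket is then at most $(1+2\delta)^2(\ell+r)$, and \eqref{eq:FK} gives
\[
\psi(x_n^*x_n-2K\ell)\le Ke^{-r}\,\frac{(\ell+r)^2-4\ell^2}{2\ell}.
\]
The right side is non-positive when $r\le\ell$. When $r=\ell+v$ with $v>0$, it is at most $Ke^{-\ell}e^{-v}(2v+v^2/2)\le\frac32Ke^{-\ell}$.

Finally, the function $\nu(a)=\inf\{\varphi(b):b\in\CM_+,\ b\ge a\}$ is sublinear on the self-adjoint part of $\CM$. By the Hahn--Banach theorem there is a real linear functional $\psi\le\nu$ that agrees with $\nu$ at $x_n^*x_n-2K\ell$. For $a\ge0$ we have $\nu(-a)=0$ and $\nu(a)=\varphi(a)$, so $0\le\psi\le\varphi$. Hence $\nu(x_n^*x_n-2K\ell)\le\frac32Ke^{-\ell}$, which gives the required $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mart}]
Fix $\delta\in(0,1)$ and $\epsilon>0$, and put $\eta=1+\delta$. For $j$ large let $n_j=\max\{n:s_n\le\eta^j\}$ and $\ell_j=\eta\ln j$. The function $s\mapsto s/L(s^2)^{1/2}$ increases to infinity, $\alpha_k\to0$, and $L(\eta^{2j})\sim\ln j$. Therefore
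\[
\max_{k\le n_j}\|d_k\|=o\big(\eta^j/\sqrt{\ell_j}\big).
\]
So for $j$ large, Proposition \ref{prop:majorant} applies to $(\eta^{-j}x_k)_{k\le n_j}$ with $\ell=\ell_j$. It gives $b_j\ge0$ with
\[
x_{n_j}^*x_{n_j}\le\eta^{2j}(2K\ell_j+b_j),\qquad\varphi(b_j)\le2Kj^{-\eta}.
\]
Let $p$ be the projection given by Lemma \ref{lem:BC} for $(b_j)$ and $\epsilon$. If $n_{j-1}<n\le n_j$, the Schwarz inequality gives $x_n^*x_n\le E_n(x_{n_j}^*x_{n_j})$. Hence, uniformly in these $n$,
\[
\|x_np\|^2\le\eta^{2j}\big(2K\eta\ln j+o(1)\big),\qquad s_n^2u_n^2\ge\eta^{2j-2}L(\eta^{2j-2}).
\]
Thus $\limsup_n\|x_np\|/(s_nu_n)\le(2K\eta^3)^{1/2}$, and this tends to $\sqrt2$ as $\delta\to0$.
\end{proof}

\begin{rem}\label{rem:exp}
Proposition \ref{prop:majorant} cannot be replaced by a Gaussian bound on the distribution of $x_n$. Let $n\ge5$, $H_0=\C^{n+1}$ and $H_k=H_{k-1}\otimes\C^2$. Fix a unit vector $\Omega_0\in H_0$, put $\Omega_k=\Omega_{k-1}\otimes e_0$, and let $\sigma$ exchange the basis vectors $e_0,e_1$ of $\C^2$. Starting from $x_0=0$, define $x_k\in B(H_k)$ by
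\[
x_k=x_{k-1}\otimes1+w_k\otimes\sigma,\qquad1\le k\le n,
\]
where $w_k$ is a symmetry with $\operatorname{rank}(1-w_k)\le1$ that maps $\Omega_{k-1}$ into $W_{k-1}=\ker(x_{k-1}-(k-1))$. Such a symmetry exists whenever $W_{k-1}\ne0$. If $\xi\in W_{k-1}$ is fixed by $w_k$, then $\xi\otimes(e_0+e_1)\in W_k$. So $\dim W_k\ge n+1-k$, and the construction can be carried out.

Expanding the powers shows that the first three moments of $x_k$ in the vector state $\Omega_k$ are $0$, $k$ and $k(k-1)/2$. Since $x_n^3\le\frac n4x_n^2+n^31_{(n/4,\infty)}(x_n)$, this spectral projection has mass greater than $1/(8n)$ in the state $\Omega_n$. The same is true for a nearby faithful product state $\varphi$ that is diagonal on each $\C^2$. For this state $(x_k)$ is a self-adjoint martingale with $d_k^2=1$, and $\varphi(e^{\lambda x_n})\ge e^{\lambda n/4}/(8n)$ for $\lambda>0$. Taking $\lambda$ small and $n$ large, we see that \cite[Theorem 2.10]{PRS} does not extend to states.
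\end{rem}

\end{document}
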